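\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\Covt}{\widetilde{\mathrm{Cov}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bh}{\hat\beta}
\newcommand{\bt}{\tilde\beta}

\title{Tabular LIME Can Rank Unused Features First}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garreau and von Luxburg proved that, in the large sample limit, Tabular LIME gives coefficient zero to every feature that the model does not use. We determine how far this guarantee extends to a finite number $n$ of perturbed samples. Consider a plain vote in dimension $d$, any bandwidth $\nu$ between a constant and $d^{1/4-\eps}$, and any polynomial $n\ge d^{1+\eps}$. We prove that, with probability tending to one, the unused features outrank all the used ones. For suitable models, an unused feature stays on top up to $n=e^{(1-\eps)\Lambda}$, where $\Lambda\asymp d/\nu^4$ is an explicit Kullback--Leibler divergence. At fixed bandwidth, its coefficient can be of order one just below this threshold, and it is exponentially small just above. The effect is a bias, which repeated runs reproduce. We explain it by a general result: as soon as $n/d\to\infty$, all the coefficients of any bounded model concentrate around an explicit vector, which may be far from the large sample limit.
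\end{abstract}

\section{Introduction}

LIME \cite{RSG} explains a prediction by drawing perturbed examples, weighting them by proximity, and fitting a linear surrogate. The user is shown the features with the largest coefficients. A minimal requirement is that the model actually uses these features. An auditor who sees a protected attribute at the top of the list, run after run, will conclude that it does.

Garreau and von Luxburg \cite{GvL} gave this conclusion a mathematical basis for tabular data. They computed the limit of the coefficients as the number of perturbed examples grows. At every bandwidth, this limit satisfies the \emph{dummy axiom} \cite{SN}: it vanishes on unused features. They attribute what remains at a finite sample size to sampling noise. At a fixed bandwidth, however, their concentration bound requires exponentially many samples. This leaves a question: \emph{with fewer samples, is the coefficient of an unused feature really just noise?} We show that it is not.

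\paragraph{Main findings.}
\begin{itemize}
\item \textbf{Unused features can be ranked first (Section~\ref{sec:main}).} For a vote with $m$ unused features and polynomially many samples, the top $m$ features of the explanation are exactly the unused ones.
\item \textbf{Size of the bias (Section~\ref{sec:main}).} The largest coefficient that an unused feature reliably receives is of order $\sqrt{\log(n/d)/d}$, once this exceeds the noise level. It therefore \emph{grows} with $n$, until it collapses at $\log n\sim\Lambda$.
\item \textbf{Explicit expression at finite sample size (Section~\ref{sec:explicit}).} Whenever $n/d\to\infty$, each coefficient is within $d^{-1/4+\eps}$ of the population solution for a \emph{saturated} version of the weights.
\item \textbf{Default regularization (Section~\ref{sec:ridge}).} The ridge penalty does not repair the ranking. At a small fixed bandwidth and with four bins, each unused feature beats all the used ones with probability tending to $3/4$.
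\end{itemize}

\paragraph{Related work.}
The closest work is \cite{GvL}, which extends \cite{GvL0}. At fixed bandwidth, both its concentration bound and the later one of Tan, Tian and Li \cite{GLIME} require $n$ exponential in $d$. The latter authors, and Gaudel et al.\ \cite{sLIME}, point out that the weights degenerate at small bandwidth and propose to change the sampling. Variability between runs is documented in \cite{Zhang}. Slack et al.\ \cite{Slack} make LIME point to innocuous features, but their model does use these features on the perturbed examples. To our knowledge, no earlier result shows LIME reliably selecting a feature on which the model does not depend at all.

The threshold $e^\Lambda$ is the one that Chatterjee and Diaconis \cite{CD} identified for importance sampling averages, and our bound above the threshold is a direct application of their theorem. Our contribution concerns the regression below it, where the averages fail to converge.

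Saturated weights of the form $w/(1+\tau w)$ are classical in random matrix theory \cite{SB}. Niu et al.\ \cite{Niu} use them to describe the expected inverse of a subsampled Gram matrix, under a sample size condition that is exponential in $d$ for LIME at fixed bandwidth. Our main tool is an isotropic law for an inverse Gram matrix. Recent laws of this type \cite{Fan,MM,Edge} assume that quadratic forms of the rows concentrate, which LIME's weights rule out. Our proof borrows the moving shift of \cite{SV}, the idea of following a resolvent along a martingale \cite{vSW}, and the small-ball method \cite{KM}.

\paragraph{Summary of the paper.}
Section~\ref{sec:lime} recalls the algorithm. Section~\ref{sec:results} states the results and the tools behind them. Section~\ref{sec:cases} applies these tools to specific models. The tools are proved in the Appendix.

\section{Tabular LIME}\label{sec:lime}

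\subsection{Sampling and surrogate model}

We work in the setting of \cite{GvL}. The goal is to explain $f:\mathbb R^d\to\mathbb R$ at an example $\xi$. The range of each feature is divided into $p\ge2$ bins. A perturbed example $x$ has independent coordinates. Each is obtained by choosing a bin uniformly and then drawing from a truncated Gaussian on that bin; the law within the bins will play no role. Set $z_j=1$ if $x_j$ is in the same bin as $\xi_j$, and $z_j=0$ otherwise. For a bandwidth $\nu>0$, the \emph{level} and the \emph{weight} of $x$ are
\[
K=\sum_{j=1}^d z_j\qquad\text{and}\qquad \pi=e^{-\theta(d-K)},\qquad\text{where }\theta=\frac1{2\nu^2}.
\]
Given $n$ independent copies $(x^i,z^i,\pi_i)$, Tabular LIME returns
\begin{equation}\label{eq:lime}
\bh\in\operatorname*{arg\,min}_{\beta\in\mathbb R^{d+1}}\ \sum_{i=1}^n\pi_i\Big(f(x^i)-\beta_0-\sum_{j=1}^d\beta_jz^i_j\Big)^2+\Omega(\beta),
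\end{equation}
and ranks the features $j\in\{1,\dots,d\}$ by $|\bh_j|$. Feature $j$ is \emph{unused} if $f$ does not depend on $x_j$.

\subsection{The large sample limit}

Let $\Prob_\alpha$ have density $\pi/\E\pi$ with respect to the sampling law $\Prob$. Under $\Prob_\alpha$ the features remain independent, and $z_j$ has mean $\alpha=e^\theta/(e^\theta+p-1)$. For $\Omega=0$ and bounded $f$, the limit of $\bh_j$ found in \cite{GvL} can be written
\begin{equation}\label{eq:limit}
\beta^f_j=\E_\alpha[f\mid z_j=1]-\E_\alpha[f\mid z_j=0].
\end{equation}
It is zero for unused features. The sample size required in \cite[Theorem~1]{GvL} is at least $d^7(p\alpha)^{4d}$.

\paragraph{Notation.}
Let $\kl(a)=a\log(pa)+(1-a)\log\frac{p(1-a)}{p-1}$, and set
\[
\Lambda=d\,\kl(\alpha),\qquad L=\log(n/d),\qquad s=\sqrt{L/d}.
\]
Thus $\Lambda$ is the Kullback--Leibler divergence of $\Prob_\alpha$ from $\Prob$. With $b_k=\Prob(K=k)$, we have
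\begin{equation}\label{eq:ratio}
\log\frac{b_{k+1}}{b_k}=-\kl'\Big(\frac{k+1}{d+1}\Big),\qquad \kl'(1/p)=0,\qquad \kl'(\alpha)=\theta,\qquad \kl''\ge4 .
\end{equation}

\section{Main results}\label{sec:results}

We let $d\to\infty$ and allow $n$, $\nu$ and $f$ to depend on $d$. ``With high probability'' (w.h.p.) means with probability tending to one. We make two standing assumptions.

\begin{assumption}[Bins and bandwidth]
The number of bins $p$ is fixed, and $\nu\ge\nu_0$ for an arbitrary fixed $\nu_0>0$.
\end{assumption}

\begin{assumption}[Least squares]\label{ass:ls}
Except in Section~\ref{sec:ridge}, $\Omega=0$.
\end{assumption}

The letters $c,C$ denote positive constants that depend only on fixed parameters and may change from line to line. Inequalities are meant for large $d$. We have $\alpha\le1-c$, $\alpha-1/p\asymp\theta$ and $\Lambda\asymp d\theta^2\asymp d/\nu^4$. In particular, $\nu\le d^{1/4-\eps}$ implies $\Lambda\ge cd^{4\eps}$.

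\subsection{Unused features can be ranked first}\label{sec:main}

Our first example is the \emph{vote with quota $T$},
\begin{equation}\label{eq:vote}
f(x)=\one\{z_{m+1}+\dots+z_d>T\},
\end{equation}
which does not use features $1,\dots,m$. When $\xi$ lies in the top bin of each feature, this monotone classifier counts how many features exceed a cutoff. For $p=2$ and $T=\lfloor(d-m)/2\rfloor$ it is the majority vote. Its limit explanation \eqref{eq:limit} is the expected one: zero for $j\le m$ and positive for $j>m$.

\begin{theorem}[Inverted ranking for a vote]\label{th:vote}
Fix $m\ge1$ and $\eps>0$. Suppose that $\nu\le d^{1/4-\eps}$ and $d^{1+\eps}\le n\le\exp(\Lambda^{1-\eps})$. There is a quota $T$ such that, w.h.p., the coefficients $\bh_1,\dots,\bh_m$ of the vote \eqref{eq:vote} are negative and
\[
\max_{j>m}|\bh_j|\le d^{-c}\min_{1\le j\le m}|\bh_j| .
\]
If $n\le\exp(\Lambda^{1/3-\eps})$, one can take $T=\lfloor(d-m)/p\rfloor$.
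\end{theorem}

Thus a single model works for all polynomial $n\ge d^{1+\eps}$ and all the bandwidths considered. The next result gives the size of the spurious coefficients and the point where they disappear.

\begin{theorem}[Largest coefficient of an unused feature]\label{th:size}
Fix $\eps>0$. Suppose that $\nu\le d^{1/4-\eps}$ and $L\ge\Lambda^{1/3+\eps}$.
\begin{enumerate}
\item[(i)] For every $f$ with $|f|\le1$, w.h.p.\ all unused features satisfy $|\bh_j|\le C\sqrt{L/d}$.
\item[(ii)] If $L\le(1-\eps)\Lambda$, there is an $f$ with $|f|\le1$ that does not use feature $1$ and for which, w.h.p.,
\[
\bh_1\ge c\sqrt{L/d}\qquad\text{and}\qquad\max_{j\ge2}|\bh_j|\le d^{-c}\bh_1 .
\]
\item[(iii)] If $L\ge(1+\eps)\Lambda$, then for every $f$ with $|f|\le1$, w.h.p.\ all unused features satisfy $|\bh_j|\le e^{-c\Lambda}$.
\end{enumerate}
\end{theorem}

\paragraph{Direct consequences.}
Together, the two theorems give a model with an unused feature on top for every $n$ from $d^{1+\eps}$ to $e^{(1-\eps)\Lambda}$. For fixed $\nu$ and $n=\lceil e^{rd}\rceil$ the transition is abrupt. If $0<r<\kl(\alpha)$, the explanation can consist of one coefficient of order one, on an unused feature, while all the others tend to zero. If $r>\kl(\alpha)$, unused features get exponentially small coefficients. Comparing a few runs does not reveal the problem, since w.h.p.\ they all select the same features.

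\paragraph{Discussing the assumptions.}
Boundedness and Assumption~\ref{ass:ls} are the hypotheses of \cite{GvL}. The restriction $\nu\le d^{1/4-\eps}$ reflects the threshold: for $\nu\ge d^{1/4}$ we have $\Lambda=O(1)$, so every usable sample size is above $e^\Lambda$.

\paragraph{Limitations.}
The counterexamples do not apply to the default bandwidth, which is of order $\sqrt d$. They concern users who reduce $\nu$ to obtain a more local explanation. Theorem~\ref{th:vote} is about ranking, and the coefficients involved can be very small, as are those of $\beta^f$. The model in Theorem~\ref{th:size}(ii) depends on $n$ and $\nu$. Part (iii) bounds the coefficients and makes no claim about their order. Finally, all statements are asymptotic in $d$.

\subsection{Explicit expression at finite sample size}\label{sec:explicit}

Let $\phi(t)=t/(1+t)$. For $n>d$, let $\tau>0$ be the unique solution of $n\,\E\phi(\tau\pi)=d$, and set
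\begin{equation}\label{eq:sat}
w=\tau\pi,\qquad h=\phi(w),\qquad \Et[\,\cdot\,]=\frac nd\,\E[h\,\cdot\,],\qquad \gamma=\frac1{\Et[1-h]} .
\end{equation}
We call the probability measure $\Pt$ the \emph{saturated law}. Let $\bar k$ and $\sigma^2$ be the mean and variance of $K$ under $\Pt$, and let $v=\Et[K(d-K)]/(d(d-1))$.

\begin{theorem}[Explicit expression at finite sample size]\label{th:explicit}
Suppose that $n/d\to\infty$ and $|f|\le1$. For $1\le j\le d$, define
\begin{equation}\label{eq:bt}
\bt_j=\frac{\Covt(K,f)}{\sigma^2}+\frac{\Et[(z_j-K/d)f]}{v}.
\end{equation}
Then $\gamma\le C(1+\theta/s)=o(\sqrt d)$ and, for every fixed $\eps>0$, w.h.p.
\[
\max_{1\le j\le d}|\bh_j-\bt_j|\le d^{\eps}\sqrt{\gamma/d}\le d^{-1/4+\eps}.
\]
\end{theorem}

The vector $\bt$ is the population least-squares solution when $\pi$ is replaced by $h$. Intuitively, least squares can do no more for a sample than interpolate it, so weights much larger than $1/\tau$ all have the same effect. The dummy property of $\beta^f$ comes from $\pi$ being a product over the features, and $h$ is not a product. It acts as a soft selection of the samples of high level. Among these samples, $z_1$ is negatively correlated with the other features, and so helps to predict $f$ even when $f$ ignores it. This is Berkson's selection bias \cite{Berkson}, created here by the explanation method.

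\subsection{Outline of the proofs}

We first change coordinates. Let $\Pi$ be the orthogonal projection onto $\one^\perp\simeq\mathbb R^{d-1}$, let $u=\Pi z=z-(K/d)\one$, and let $e_j$ be the $j$th basis vector. Define vectors of $\mathbb R^{d+1}$ by
\[
X=\Big(1,\frac{K-\bar k}{\sigma},\frac{u}{\sqrt v}\Big),\qquad a_j=\Big(0,\frac1\sigma,\frac{\Pi e_j}{\sqrt v}\Big),\qquad\text{so that}\quad a_j^\top X=\frac{K-\bar k}{\sigma^2}+\frac{u_j}{v}.
\]
Every affine function of $z$ is of the form $b^\top X$, and its coefficient on $z_j$ is $a_j^\top b$. Rescaling the weights does not change $\bh$. Hence, when the matrix $A$ below is invertible,
\begin{equation}\label{eq:normal}
\bh_j=a_j^\top A^{-1}\Big(\frac1d\sum_{i=1}^n w_if(x^i)X_i\Big),\qquad A=\frac1d\sum_{i=1}^nw_iX_iX_i^\top,
\end{equation}
whereas $\bt_j=a_j^\top\Et[fX]$. Below the threshold, $A$ is dominated by its heaviest samples. The key fact is that the entries of $A^{-1}$ concentrate nonetheless.

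\begin{proposition}[Concentration of $A^{-1}$]\label{prop:iso}
Let $(w_i,X_i)$ be independent copies of any pair $(w,X)\in(0,\infty)\times\mathbb R^D$, where $d\le D\le d+2$ and $n\,\E\phi(w)=d$. Define $h$, $\Et$, $\gamma$ and $A$ as in \eqref{eq:sat} and \eqref{eq:normal}. Assume that
\begin{enumerate}
\item[(H1)] $\Et[XX^\top]=I$ and $\|X\|\le d^2$;
\item[(H2)] $\Et\big|\|UX\|-\|U\|_{\mathrm F}\big|^M\le C_M\|U\|_{\mathrm{op}}^M$ for all $M\ge1$ and all matrices $U$;
\item[(H3)] $\gamma=o(\sqrt d)$.
\end{enumerate}
Fix $\eps>0$, and let $\mathcal A$ be a deterministic set of $d^{O(1)}$ vectors. Then w.h.p.\ $A$ is invertible, $\|A^{-1}\|_{\mathrm{op}}\le d^\eps\gamma$, the number $\hat\psi=\operatorname{tr}(A^{-1})/d$ is $1+o(1)$, and
\[
|a^\top A^{-1}b-\hat\psi\,a^\top b|\le d^\eps\sqrt{\gamma/d}\,\|a\|\,\|b\|\qquad\text{for all }a,b\in\mathcal A .
\]
\end{proposition}

There is no upper bound on the weights in this statement. To apply it, we need some facts about $\Pt$. Define $k_\star\in\mathbb R$ by $w=e^{\theta(K-k_\star)}$, and let $k_0=\lceil k_\star\rceil$. Write $h_k$ for the value of $h$ at level $k$, and $K'=K-z_1$. Then
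\[
\Pt(z_1=1\mid x_2,\dots,x_d)=r_{K'},\qquad\text{where}\quad r_l=\frac{h_{l+1}}{h_{l+1}+(p-1)h_l}.
\]

\begin{lemma}[The saturated law]\label{lem:sat}
Suppose that $n/d\to\infty$.
\begin{enumerate}
\item[(a)] $r_l$ is decreasing in $l$, and $r_l-1/p\asymp\theta(1-h_l)$.
\item[(b)] $\Et|K-d/p|\le Cds$, \ $c\max(1,1/s)\le\sigma\le\sqrt d/2$, \ and $\gamma\le C(1+\theta/s)$.
\item[(c)] $v\asymp1$, $\|a_j\|\le C$, and the pair $(w,X)$ of Tabular LIME satisfies (H1)--(H3).
\item[(d)] If $L\le(1-\eps)\Lambda$, then $s\le C\theta$,
\[
d/p+cds\le k_\star\le d(\alpha-c\theta),\qquad |\bar k-k_\star|\le C/s,
\]
and for each fixed $C'$ we have $\Pt(K=k)\ge cs$ whenever $k_0\le k\le k_0+C'/\theta$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:sat}, Proposition~\ref{prop:iso} and Theorem~\ref{th:explicit} are proved in Appendices~\ref{app:sat}, \ref{app:iso} and~\ref{app:explicit}.

\section{Special cases: models with dummy features}\label{sec:cases}

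\subsection{Votes}\label{sec:vote}

The vote is constant on the heavy samples that determine $A$. Its explanation therefore comes from the light samples on which it equals zero. Among those, the quota prevents the weights from tilting the used features, but nothing prevents them from tilting the unused ones.

\begin{proof}[Proof of Theorem~\ref{th:vote}]
We may assume $\eps\le1/12$. We choose $T$, and an auxiliary number $R$, as follows.
\begin{itemize}
\item[(A)] If $L\le\Lambda^{1/3-\eps}$, take $T=\lfloor(d-m)/p\rfloor$ and $R=L$.
\item[(B)] Otherwise $\Lambda^{1/4}\le L\le\Lambda^{1-\eps}$. Take $T=\lfloor k_\star-(\log d)^2/s\rfloor$ and $R=(\log d)^2$.
\end{itemize}
In both cases Lemma~\ref{lem:sat} gives $T\le d(\alpha-c\theta)$, $s|\bar k-T|\le CR$ and $\gamma\le C\theta/s$. Since $s/\theta\asymp(L/\Lambda)^{1/2}$, $\sqrt{\gamma/d}\le C\theta(\Lambda L)^{-1/4}$ and $\Lambda\ge cd^{4\eps}$, we obtain
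\begin{equation}\label{eq:small}
Rs+R\sqrt{\gamma/d}\le d^{-c}\theta .
\end{equation}
Let $S=z_{m+1}+\dots+z_d$ and $y=1-f=\one\{S\le T\}$. Set
\[
\omega_i=\frac{w_iy_i}{n\,\E[wy]},\qquad V=\sum_{i=1}^n\omega_iX_i .
\]
Adding a constant to $f$ only changes the intercept. By \eqref{eq:normal}, $\bh_j$ is thus $a_j^\top A^{-1}V$ times a negative number that does not depend on $j$.

\emph{The mean of $V$.} We have $\E V=\bar X:=\E^\circ X$, where $\Prob^\circ$ has density proportional to $wy$. Under $\Prob^\circ$, the variables $z_1,\dots,z_m$ have mean $\alpha$, the others are exchangeable, and $S$ is $\mathrm{Bin}(d-m,\alpha)$ conditioned on $S\le T$. As $T\le d(\alpha-c\theta)$, we have $\Prob^\circ(S=l-1)\le e^{-c\theta}\Prob^\circ(S=l)$ for $l\le T$. Therefore $\E^\circ(T-S)^2\le C/\theta^2$, and $\E^\circ(K-\bar k)^2/\sigma^2\le CR^2$. Moreover $\E^\circ u_j=\alpha-\E^\circ K/d\ge c\theta$ for $j\le m$. The coordinates of $u$ sum to zero, so $\E^\circ u_j=O(1/d)$ for $j>m$. It follows that $\|\bar X\|\le CR$ and $a_j^\top\bar X=\E^\circ u_j/v+O(Rs)$. By \eqref{eq:small},
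\[
a_j^\top\bar X\ge c\theta\quad(j\le m),\qquad |a_j^\top\bar X|\le d^{-c}\theta\quad(j>m).
\]
It remains to show that w.h.p., for some $\hat\psi=1+o(1)$,
\begin{equation}\label{eq:goal}
\max_j|a_j^\top A^{-1}V-\hat\psi\,a_j^\top\bar X|\le d^{-c}\theta .
\end{equation}

\emph{The fluctuations of $V$.} We have $0\le\omega_i\le1/N$, where
\[
N:=\frac{n\,\E[wy]}{\max(wy)}\ge cn\sum_{l\le T}\Prob(S=l)e^{-\theta(T-l)} .
\]
Consequently $\E\|V-\bar X\|^2\le\E^\circ\|X\|^2/N\le Cd/N$. In case (A), $\Prob(S=l)\ge c/\sqrt d$ for $0\le T-l\le1/\theta$, so $N\ge cn/(\theta\sqrt d)$. In case (B), $N\ge cnb_T$ and $nb_{k_0}\ge d\,\Pt(K=k_0)\ge1$. Since $T\ge d/p+cds$ in this case, \eqref{eq:ratio} gives $N\ge cb_T/b_{k_0}\ge e^{c(\log d)^2}$.

Below we apply Proposition~\ref{prop:iso} with a sufficiently small exponent $\eps'$. If $N\ge d^4$, then w.h.p.\ $\|A^{-1}(V-\bar X)\|\le d^{-3/4}\le d^{-c}\theta$. The proposition for the vectors $a_j$ and $\bar X$, together with \eqref{eq:small}, then gives \eqref{eq:goal}.

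\emph{Small samples.} If $N<d^4$, we are in case (A) and $n\le d^5$. We decouple $A$ from $V$. Generate the labels $y_i$ first. Fill the positions with $y_i=1$ successively from an independent i.i.d.\ sequence $\mathcal S$ of law $\Prob(\cdot\mid y=1)$, and fill the other positions independently. Let $A'$ be the matrix obtained when $\mathcal S$ is replaced by an independent copy. Then $A'$ has the law of $A$ and is independent of $\mathcal S$. Samples with $y=1$ have $w\le e^{-\theta(k_\star-T-m)}\le e^{-d^c}$, so $\|A-A'\|_{\mathrm{op}}$ is smaller than any power of $1/d$.

The vector $V$ is one of $n+1$ partial sums determined by $\mathcal S$. Conditionally on $\mathcal S$, apply Proposition~\ref{prop:iso} to $A'$, with $\mathcal A$ consisting of these partial sums and the $a_j$. (The proposition holds for every sequence of sets $\mathcal A$, hence uniformly in $\mathcal A$.) W.h.p., for all $j$,
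\[
|a_j^\top A^{-1}V-\hat\psi\,a_j^\top V|\le Cd^{\eps'}\sqrt{\gamma/d}\,\|V\|\le d^{2\eps'}\big(R\sqrt{\gamma/d}+\sqrt{\gamma/N}\big).
\]
Also $|a_j^\top X|\le C+Cds^2\le C\log d$. Bernstein's inequality then gives $\max_j|a_j^\top(V-\bar X)|\le(\log d)^2/\sqrt N$ w.h.p. Finally $1\le\gamma\le C\theta\sqrt d$, so
\[
1/\sqrt N\le\sqrt{\gamma/N}\le C\theta\sqrt{d/n}\le C\theta d^{-\eps/2}.
\]
With \eqref{eq:small}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Models with the largest spurious coefficient}

\begin{proof}[Proof of Theorem~\ref{th:size}]
By Lemma~\ref{lem:sat}(b),
\[
\sqrt{\gamma/d}\le Cs\big(L^{-1/2}+(\Lambda/L^3)^{1/4}\big)\le d^{-c}s .
\]
By Theorem~\ref{th:explicit}, it therefore suffices to prove (i) and (ii) for $\bt$.

(i) By symmetry, suppose that feature $1$ is unused. The first term of \eqref{eq:bt} is at most $1/\sigma\le Cs$ in absolute value. For the second term, $\Et|K/d-1/p|\le Cs$ and
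\[
|\Et[(z_1-1/p)f]|=|\Et[(r_{K'}-1/p)f]|\le\Et[r_{K'}-1/p]=\bar k/d-1/p\le Cs .
\]

(ii) We build a function of $K'$ that is orthogonal under $\Pt$ to $1$ and $K$, but not to $z_1$. Let $\rho_l=r_l-1/p$. For $l\ge k_0$, Lemma~\ref{lem:sat}(a) gives $\rho_l\asymp\theta e^{-\theta(l-k_0)}$. We can thus choose an integer $M\ge2$, with $M\asymp1/\theta$, such that $\rho_{l+M}\le\rho_l/4$ for all $l\ge k_0$. Let $t_l=l+r_l=\Et[K\mid K'=l]$. Since $t_{l+M}-t_l\in[M-1,M]$,
\[
\zeta_l:=\frac{t_{l+M}-t_l}{t_{l+2M}-t_{l+M}}\in[1/2,2].
\]
For $k_0\le l<k_0+M$, set
\[
J(l)=1,\qquad J(l+M)=-1-\zeta_l,\qquad J(l+2M)=\zeta_l,
\]
and let $J=0$ elsewhere. On the support of $J$, Lemma~\ref{lem:sat}(d) gives $\Pt(K'=l)\ge(1-l/d)\Pt(K=l)\ge cs$. For a small constant $c_1>0$, the model
\[
f(x)=F(K'),\qquad F(l)=c_1s\,J(l)/\Pt(K'=l),
\]
is therefore bounded by $1$, and it does not use feature $1$. By construction $\Et f=0$ and $\Et[Kf]=c_1s\sum_lJ(l)t_l=0$. Hence $\bt_j=\Et[z_jf]/v$, and these coefficients sum to zero. By symmetry, $\bt_j=-\bt_1/(d-1)$ for $j\ge2$. Finally,
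\[
v\bt_1=c_1s\sum_lJ(l)\rho_l\ge c_1s\sum_{l=k_0}^{k_0+M-1}(\rho_l-3\rho_{l+M})\ge\frac{c_1s}4\sum_{l=k_0}^{k_0+M-1}\rho_l\ge cs .
\]

(iii) Write $n=e^{\Lambda+t}$ with $t\ge\eps\Lambda$. For $|\varphi|\le1$, Theorem~1.1 of \cite{CD} states that
\[
\E\Big|\frac1n\sum_{i=1}^n\frac{\pi_i}{\E\pi}\varphi(x^i)-\E_\alpha\varphi\Big|\le e^{-t/4}+2\,\Prob_\alpha\Big(\log\frac{\pi}{\E\pi}>\Lambda+\frac t2\Big)^{1/2}.
\]
Here $\log(\pi/\E\pi)=\Lambda+\theta(K-\alpha d)$, so Hoeffding's inequality bounds the right-hand side by $e^{-c\Lambda}$. Apply this bound and Markov's inequality to the $O(d^2)$ entries of the normal equations of \eqref{eq:lime}. The limiting Gram matrix is that of $(1,z)$ under $\Prob_\alpha$, and its inverse has norm $O(d)$. Since $\Lambda\ge cd^{4\eps}$, we get $\|\bh-\beta^f\|\le e^{-c\Lambda}$ w.h.p. We conclude with \eqref{eq:limit}.
\end{proof}

\subsection{Default regularization}\label{sec:ridge}

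The implementation of LIME uses ridge regression with $\lambda=1$ and an unpenalized intercept. At fixed bandwidth the penalty dominates the weights \cite{GLIME}, so this case needs its own argument.

\begin{proposition}[Votes under a ridge penalty]
Fix $m\ge1$, $\lambda>0$, and $\nu$ such that $e^\theta>(p-1)^2$. Let $\Omega(\beta)=\lambda\sum_{j\ge1}\beta_j^2$ and $d\le n\le d^{O(1)}$. For the vote with $T=\lfloor(d-m)/p\rfloor$, the number of unused features ranked above all the used ones converges in law to $\mathrm{Bin}(m,1-1/p)$.
\end{proposition}

The condition on $\nu$ always holds for $p=2$. For $p=4$ it holds when $\nu\le0.47$.

\begin{proof}
With $y_i$ and $\omega_i$ as in Section~\ref{sec:vote}, let $\bar z=\sum_i\pi_iz^i/\sum_i\pi_i$ and $z^\circ=\sum_i\omega_iz^i/\sum_i\omega_i$. The ridge solution is
\[
(\bh_1,\dots,\bh_d)^\top=-\Big(\sum_i\pi_iy_i\Big)\Big(\lambda I+\sum_i\pi_i(z^i-\bar z)(z^i-\bar z)^\top\Big)^{-1}(z^\circ-\bar z).
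\]
W.h.p.\ $\sum_i\pi_i\le e^{-cd}$, so $|\bh_j|$ is proportional to $|z^\circ_j-\bar z_j|+o(1)$, uniformly in $j$. As in case (A), $\omega_i\le C/\sqrt d$ and $\E^\circ(T-S)=O(1)$. By Bernstein's inequality, w.h.p.\ $z_j^\circ=\alpha+o(1)$ for $j\le m$, and $z_j^\circ=1/p+o(1)$ uniformly for $j>m$.

We claim that one sample dominates $\bar z$. Let $M=\lceil d^{1/4}\rceil$. The probability that some level exceeds all the others by at least $M$ is $n\sum_kb_{k+M}\Prob(K\le k)^{n-1}$. The same expression with $M=0$ is at least $1$, and its terms with $k>d/p+\sqrt d\log d$ contribute $o(1)$. For the other $k$, \eqref{eq:ratio} gives $b_{k+M}\ge(1-o(1))b_k$. So w.h.p.\ there is such a sample $z^*$, and then $\|\bar z-z^*\|_\infty\le ne^{-\theta M}=o(1)$.

Given its level, which is $d/p+o(d)$ w.h.p., $z^*$ is uniformly distributed. Hence $z^*_1,\dots,z^*_m$ are asymptotically independent Bernoulli variables of mean $1/p$. Up to $o(1)$, the score $|z^\circ_j-\bar z_j|$ of a used feature is $1/p$ or $1-1/p$. That of an unused feature is $\alpha$ if $z^*_j=0$, and $1-\alpha$ otherwise. The hypothesis on $\nu$ says exactly that $\alpha>1-1/p$, and the result follows.
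\end{proof}

\section{Conclusion: how far the dummy property extends}

The limit explanation of Tabular LIME ignores unused features, but the algorithm can need $e^{(1+o(1))\Lambda}$ samples to inherit this property. With fewer samples it is still stable coordinate by coordinate. It solves a different regression problem, in which independent features have become correlated, and it can then select the wrong features reproducibly.

The distortion comes from unequal weights. If one samples from $\Prob_\alpha$ and uses constant weights, as proposed in \cite{GLIME}, the saturated law is the sampling law itself. Our results give a reason to do so beyond reducing variance. It remains open whether similar inversions occur for the text and image versions of LIME.

\begin{thebibliography}{99}\small
\bibitem{ACW} R.~Adamczak, D.~Chafa\"i and P.~Wolff. Circular law for random matrices with exchangeable entries. \emph{Random Structures \& Algorithms}, 2016. arXiv:1402.3660.
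\bibitem{Berkson} J.~Berkson. Limitations of the application of fourfold table analysis to hospital data. \emph{Biometrics Bulletin}, 1946.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 2018. arXiv:1511.01437.
\bibitem{Fan} Z.~Fan, R.~Ma, E.~Paquette and Z.~Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.
\bibitem{Freedman} D.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
\bibitem{GvL0} D.~Garreau and U.~von Luxburg. Explaining the explainer: a first theoretical analysis of LIME. \emph{AISTATS}, 2020.
\bibitem{GvL} D.~Garreau and U.~von Luxburg. Looking deeper into Tabular LIME. arXiv:2008.11092, 2020.
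\bibitem{sLIME} R.~Gaudel, L.~Gal\'arraga, J.~Delaunay, L.~Roz\'e and V.~Bhargava. s-LIME: reconciling locality and fidelity in linear explanations. arXiv:2208.01510, 2022.
\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015.
\bibitem{MM} R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.
\bibitem{Niu} C.~Niu, Z.~Liao, Z.~Ling and M.~W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.
\bibitem{RSG} M.~T. Ribeiro, S.~Singh and C.~Guestrin. ``Why should I trust you?'' Explaining the predictions of any classifier. \emph{KDD}, 2016.
\bibitem{Edge} \emph{Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy--Widom fluctuations at a random edge}. arXiv:2612.24223, 2026.
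\bibitem{SB} J.~W. Silverstein and Z.~D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{Journal of Multivariate Analysis}, 1995.
\bibitem{Slack} D.~Slack, S.~Hilgard, E.~Jia, S.~Singh and H.~Lakkaraju. Fooling LIME and SHAP: adversarial attacks on post hoc explanation methods. \emph{AIES}, 2020.
\bibitem{vSW} P.~von Soosten and S.~Warzel. Random characteristics for Wigner matrices. \emph{Electronic Communications in Probability}, 2019.
\bibitem{SV} N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\eps$ moments. \emph{Annals of Probability}, 2013.
\bibitem{SN} M.~Sundararajan and A.~Najmi. The many Shapley values for model explanation. \emph{ICML}, 2020.
\bibitem{GLIME} Z.~Tan, Y.~Tian and J.~Li. GLIME: general, stable and local LIME explanation. \emph{NeurIPS}, 2023. arXiv:2311.15722.
\bibitem{Zhang} Y.~Zhang, K.~Song, Y.~Sun, S.~Tan and M.~Udell. ``Why should you trust my explanation?'' Understanding uncertainty in LIME explanations. arXiv:1904.12991, 2019.
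\end{thebibliography}

\appendix

\section{The study of the saturated law}\label{app:sat}

We prove Lemma~\ref{lem:sat}. Write $\tilde b_k=\Pt(K=k)=e^Lh_kb_k$ and $q=\bar k/d$. Note that $ds^2=L\to\infty$.

\paragraph{Part (a).}
A direct computation gives $h_{l+1}/h_l=1+(e^\theta-1)(1-h_{l+1})$. This ratio is decreasing in $l$ and lies in $[1,e^\theta]$. Since $1-h_{l+1}\asymp1-h_l$, part (a) follows. Averaging, and using $q=\Et r_{K'}$, we also get
\begin{equation}\label{eq:q}
1/p\le q\le\alpha,\qquad q-1/p\asymp\theta/\gamma .
\end{equation}

\paragraph{Part (b).}
Since $\Pt\le e^L\Prob$, Hoeffding's inequality gives $\Pt(|K-d/p|>t)\le2e^{L-2t^2/d}$. Hence $\Et|K-d/p|\le Cds$. By exchangeability, and because $r$ is decreasing,
\[
\sigma^2=d\,\Covt(z_1,K)=d\big(q(1-q)+\Covt(r_{K'},K')\big)\le d/4 .
\]
Next, $\tilde b_{k+1}/\tilde b_k\ge b_{k+1}/b_k=\frac{d-k}{(k+1)(p-1)}$, so
\begin{equation}\label{eq:atom}
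\max_k\tilde b_k\le\sum_k(\tilde b_k-\tilde b_{k+1})_+\le\frac Cd\,\Et\big[|K-d/p|+1\big]\le Cs .
\end{equation}
By Chebyshev's inequality, some $k$ with $|k-\bar k|\le2\sigma$ has $\tilde b_k\ge\frac{3}{4(4\sigma+1)}$. With \eqref{eq:atom}, this gives $4\sigma+1\ge c/s$. If $\sigma\le1$, then $\tilde b_k\ge c$, and also $\tilde b_{k+1}\ge c$ because $q\le1-c$. Thus $\sigma\ge c$ in all cases, and $\sigma\ge c\max(1,1/s)$.

We have $\Prob(K\ge k_\star)\le2\E h=2e^{-L}$. The standard binomial estimate $\Prob(K\ge d/p+t)\ge ce^{-Ct^2/d}$, valid for $0\le t\le cd$, then yields
\begin{equation}\label{eq:kstar}
k_\star\ge d/p+cd\min(s,1).
\end{equation}
To bound $\gamma$ we may assume $\gamma>4$, so that $\Pt(K<k_\star)\le2/\gamma<1/2$. As $h_k$ is increasing, $\Et(d/p-K)_+\le\E(d/p-K)_+\le\sqrt d$. Therefore
\[
\bar k-d/p\ge\tfrac12(k_\star-d/p)-\sqrt d\ge cd\min(s,1),
\]
and \eqref{eq:q} gives $\gamma\le C(1+\theta/s)$.

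\paragraph{Part (c).}
Given $K=k$, the vector $z$ is uniform among binary vectors with $k$ ones. Hence $u$ has conditional mean zero and conditional covariance $v_k\Pi$, where $v_k=\frac{k(d-k)}{d(d-1)}$. We have $v=\Et v_K=q(1-q)+O(1/d)\asymp1$. Together with (b), this gives $\|a_j\|\le C$, (H1) and (H3).

For (H2), we use \cite[Theorem~3.1]{ACW}: a convex $1$-Lipschitz function $Y$ of a uniformly permuted vector of $[0,1]^d$ satisfies $\Prob(|Y-\E Y|\ge t)\le2e^{-ct^2}$. Let $U$ be a linear map on $\one^\perp$. Given $K$, the variable $\|Uu\|$ has second moment $v_K\|U\|_{\mathrm F}^2$. It is therefore within $C_M\|U\|_{\mathrm{op}}$ of $\sqrt{v_K}\|U\|_{\mathrm F}$ in $L^M$. Furthermore,
\[
|\sqrt{v_K}-\sqrt v|\,\|U\|_{\mathrm F}\le C\,\frac{|K-\bar k|+\sigma}{\sqrt d}\,\|U\|_{\mathrm{op}} .
\]
The sequence $\tilde b_k$ is log-concave, and so are its tail sums. By Chebyshev's inequality they decay geometrically at scale $\sigma+1\le C\sigma$. Thus every moment of $(K-\bar k)/\sigma$ is bounded. As $\sigma\le\sqrt d$, this proves (H2) for $u/\sqrt v$. By the triangle inequality, (H2) is preserved when a coordinate with bounded moments is appended. It therefore holds for $X$.

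\paragraph{Part (d).}
We have $s^2\le\kl(\alpha)\le C\theta^2$, and \eqref{eq:kstar} gives the lower bound on $k_\star$. Let $a=\min(\alpha,k_\star/d)$. Since $0\le\kl'(a)\le\theta$, we have $h\le\min(1,w)\le e^{\kl'(a)(K-da)}$. Taking expectations gives $e^{-L}\le e^{-d\,\kl(a)}$, so $\kl(a)\le(1-\eps)\kl(\alpha)$. Hence $\alpha-a\ge\eps\,\kl(\alpha)/\theta\ge c\theta$, which is the upper bound on $k_\star$.

By \eqref{eq:ratio}, $b_{k+1}/b_k\le e^{-cs}$ for $k\ge k_0$, and $b_k/b_{k+1}\le e^{\theta-c\theta}$ for $k<k_0$. Since $h_k\asymp\min(1,e^{\theta(k-k_0)})$ and $\theta\ge cs$, we deduce
\[
\tilde b_k\le C\,\tilde b_{k_0}\,e^{-cs|k-k_0|}\qquad\text{for all }k .
\]
Summing over $k$ gives $\tilde b_{k_0}\ge cs$. With \eqref{eq:atom}, the same bound gives $\Et|K-k_0|\le C/s$. Finally $1/\theta=o(d\theta)$, so \eqref{eq:ratio} gives $\tilde b_{k+1}/\tilde b_k\ge e^{-\theta}$ for $k_0\le k\le k_0+C'/\theta$. The last claim follows.\qed

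\section{Concentration of $A^{-1}$}\label{app:iso}

We prove Proposition~\ref{prop:iso}. By polarization, it suffices to treat $a=b$, with $\mathcal A$ a set of unit vectors. We may assume that $\mathcal A$ contains an orthonormal basis. It also suffices to obtain the factor $d^{C\eps}$, with $C$ absolute, for all small $\eps$. Matrix norms are operator norms, and a quantity is \emph{negligible} if it is $O(d^{-M})$ for every $M$. Extend the sample to an infinite i.i.d.\ sequence, and set
\begin{gather*}
g=d^\eps\gamma,\qquad \delta=d^\eps\sqrt{g/d},\qquad \psi(B)=\frac{\operatorname{tr}B^{-1}}{d},\\
A_t=\frac1d\sum_{i\le t}w_iX_iX_i^\top,\qquad F_t(\mu)=\sum_{i\le t}\phi(\mu w_i).
\end{gather*}
The identity $\phi(\mu w)-h=(\mu-1)h/(1+\mu w)$ gives, for $\mu>0$,
\begin{equation}\label{eq:F}
\frac{td}{n}\Big(1+\frac{1-1/\mu}{\gamma}\Big)\le\E F_t(\mu)\le\frac{td}{n}\Big(1+\frac{\mu-1}{\gamma}\Big).
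\end{equation}
For $t\le n$ and $\mu\le4$, the standard deviation of $F_t(\mu)$ is at most $2\sqrt d$. By (H3), this is $o(d/\gamma)$.

\subsection{A trace identity}

Fix $t\le n$ and $\eta\ge0$. Let $B=A_t+\eta I$, $B_i=B-w_iX_iX_i^\top/d$ and $Q_i=X_i^\top B_i^{-1}X_i/d$. When the inverses exist, the leverages $\ell_i=w_iX_i^\top B^{-1}X_i/d$ satisfy
\[
\sum_{i\le t}\ell_i=D-\eta d\,\psi(B),\qquad \ell_i=\phi(w_iQ_i).
\]
Call $i$ \emph{regular} if $B_i\succeq I/g$ and $|\sqrt{Q_i}-\sqrt{\psi(B_i)}|\le\delta$. For such $i$ we have $0\le\psi(B_i)-\psi(B)\le g/d$, and so $|\sqrt{Q_i}-\sqrt{\psi(B)}|\le2\delta$. Since $B_i$ is independent of $(w_i,X_i)$, (H2) shows that
\begin{equation}\label{eq:irr}
\E\sum_{i\le t}h_i\one\{B_i\succeq I/g,\ i\text{ not regular}\}\quad\text{is negligible.}
\end{equation}
Suppose that $B\succeq I/g$ and that the $h_i$ of the non-regular indices sum to at most $d^{-10}$. These indices have $w_i\le2h_i$. By (H1), they contribute at most $1$ to $\sum_i\ell_i$, and at most $1$ to $F_t(\mu)$ for $\mu\le\psi(B)$. Therefore
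\begin{equation}\label{eq:trace}
F_t\big((\sqrt{\psi(B)}-2\delta)_+^2\big)-1\le D-\eta d\,\psi(B)\le F_t\big((\sqrt{\psi(B)}+2\delta)^2\big)+1 .
\end{equation}
In particular, for $\eta=1/g$, \eqref{eq:trace} fails with negligible probability.

\subsection{The smallest eigenvalue}

Let $n_1=\lceil n-n/(4\gamma)\rceil$ and $n_2=\lceil n-n/(8\gamma)\rceil$. As $n/\gamma\to\infty$, we have $n_2<n$ and $n_2-n_1\asymp n/\gamma$.

\begin{lemma}[Smallest eigenvalue]\label{lem:edge}
The event that $F_{n_1}(4)\ge D+2$ and $A_{n_2}\not\succeq I/g$ has negligible probability.
\end{lemma}

\begin{proof}
Let $B=A_{n_1}+I/g$. If $F_{n_1}(4)\ge D+2$ and \eqref{eq:trace} holds, then $\psi(B)\le5$. Condition on the first $n_1$ samples and assume this inequality. Let $\mathcal E$ be the set of unit vectors with $a^\top Ba\le2/g$. Unit vectors outside $\mathcal E$ already satisfy $a^\top A_{n_1}a\ge1/g$. For $a\in\mathcal E$, consider
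\[
W(a)=\sum_{n_1<i\le n_2}h_i\min\{(a^\top X_i)^2,1\}\le d\,a^\top A_{n_2}a .
\]
By (H1), (H2) and the Paley--Zygmund inequality, $\E W(a)\ge cd/\gamma$. Let $Z=\sup_{\mathcal E}|W-\E W|$. Symmetrization and contraction \cite[Chapter~11]{BLM}, with independent signs $\chi_i$, give
\[
\E Z\le C\,\E\sup_{a\in\mathcal E}\Big|a^\top\sum_i\chi_ih_iX_i\Big|\le C\Big(\frac1g\sum_i\E[h_i^2X_i^\top B^{-1}X_i]\Big)^{1/2}\le C\Big(\frac{d^2}{g\gamma}\Big)^{1/2}=o(d/\gamma).
\]
The summands of $W(a)$ lie in $[0,1]$, and their total variance is at most $V_0=Cd/\gamma$. Talagrand's inequality, in Bousquet's form \cite[Chapter~12]{BLM}, gives $Z\le2\E Z+\sqrt{2V_0t}+2t$ with probability at least $1-e^{-t}$. Take $t$ to be a small multiple of $d/\gamma$. Outside an event of negligible probability, $a^\top A_{n_2}a\ge c/\gamma\ge1/g$ on $\mathcal E$.
\end{proof}

\begin{lemma}[A priori bounds]\label{lem:apriori}
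Let $\rho=\min\{d^\eps\gamma/\sqrt d,(\gamma/\sqrt d)^{1/2}\}$. W.h.p.,
\[
A_{n_2}\succeq I/g,\qquad \psi(A_{n_2}+I/g)\ge1.1,\qquad |\psi(A_n)-1|\le\rho+C\delta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:F}, $\E F_{n_1}(4)\ge d+d/(4\gamma)$. Hence the event $\mathcal C=\{F_{n_1}(4)\ge D+3\}$ holds w.h.p., and Lemma~\ref{lem:edge} gives the first claim.

By \eqref{eq:F}, w.h.p.\ $F_{n_2}(1.11)\le d-0.01\,d/\gamma$. If $\psi(A_{n_2}+I/g)<1.1$, then \eqref{eq:trace} gives $d-1.1\,d/g\le F_{n_2}(1.11)+1$. This is a contradiction, which proves the second claim.

For the third claim, take $t=n$ and $\eta=0$. Apply Lemma~\ref{lem:edge} to the sample with index $i$ deleted. This sample is independent of $h_i$, it has at least $n_2$ terms, and the deletion lowers $F_{n_1}(4)$ by at most one. Thus $\E\sum_ih_i\one\{\mathcal C,\ B_i\not\succeq I/g\}$ is negligible. With \eqref{eq:irr}, this shows that \eqref{eq:trace} holds w.h.p.\ for $B=A_n$. Since $\rho\to0$ and $\rho d/\gamma\gg\sqrt d$, \eqref{eq:F} gives $F_n(1-\rho)<D-1$ and $F_n(1+\rho)>D+1$ w.h.p. The claim follows because $F_n$ is increasing.
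\end{proof}

This proves the statements on $\|A^{-1}\|$ and $\hat\psi$ in Proposition~\ref{prop:iso}.

\subsection{Adding the samples one at a time}

We start from a deterministic matrix and remove it gradually as the samples arrive. The rate of removal is chosen so that the inverse is almost a martingale. Let
\[
\Sigma_\mu=\frac nd\,\E[\phi(\mu w)XX^\top],\qquad \kappa=\big\|\Et[(1-h)XX^\top]\big\| .
\]
Then $\Sigma_1=I$ and, for $\mu,\mu'\in[1/2,2]$,
\begin{equation}\label{eq:Sigma}
\min(1,\mu)I\preceq\Sigma_\mu\preceq\max(1,\mu)I,\qquad\|\Sigma_\mu-\Sigma_{\mu'}\|\le4\kappa|\mu-\mu'| .
\end{equation}
We have $\kappa\le1$. By H\"older's inequality and (H2), $\kappa\le C_M\gamma^{-1+1/M}$ for every $M\ge2$. Hence
\begin{equation}\label{eq:kappa}
\kappa\log g\le\eps\log d+C,\qquad \kappa\rho\le Cd^{2\eps-1/2}.
\end{equation}

Fix $\mu\in[0.95,1.05]$. Define recursively
\[
\eta_0=\frac{\psi(\Sigma_\mu)}{\mu},\qquad B_t=A_t+\eta_t\Sigma_\mu,\qquad \psi_t=\psi(B_t),\qquad \Delta_t=\frac1{n\psi_t},\qquad \eta_{t+1}=\eta_t-\Delta_t ,
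\]
so that $\psi_0=\mu$. Let $G_t=B_t^{-1}$, $g_t=\|G_t\|$ and $E_t=\max_{a\in\mathcal A}|a^\top(G_t-G_0)a|$. We stop at the first time $t_\mu$ at which $\eta_t\le2/n$, or $g_t>2g$, or $E_t>0.01$.

\begin{lemma}[The inverse hardly moves]\label{lem:flow}
There is an absolute constant $C_0\ge2$ such that, with $\delta'=d^{C_0\eps}\delta$, the event $E_{t_\mu}>\delta'$ has negligible probability, uniformly in $\mu$.
\end{lemma}

\begin{proof}
Since $\mathcal A$ contains a basis, $|\psi_t-\mu|\le2E_t$. For $t<t_\mu$ we therefore have $1/(2n)\le\Delta_t\le2/n$. It follows that $0<\eta_t\le2$ up to and including time $t_\mu$, and that $t_\mu\le4n$. For $t<t_\mu$ we also have $g_t\le\min(2g,2/\eta_t)$. Comparing with integrals over $\eta\in(0,2]$ gives
\begin{equation}\label{eq:sums}
\frac1n\sum_{t<t_\mu}g_t\le C\log g,\qquad\frac1n\sum_{t<t_\mu}g_t^2\le Cg .
\end{equation}

Fix $t<t_\mu$ and $a\in\mathcal A$. Let $H=(B_t-\Delta_t\Sigma_\mu)^{-1}$ and $b=Ha$. As $g/n\le\delta$, we have $G_t\preceq H\preceq(1+C\delta)G_t$, and $\|b\|^2\le\|H\|\,a^\top Ha\le Cg_t$. Write $(w,X)$ for sample $t+1$, and $Q=X^\top HX/d$. The resolvent identity and the Sherman--Morrison formula give
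\begin{equation}\label{eq:incr}
a^\top(G_{t+1}-G_t)a=\Delta_t\,b^\top\Sigma_\mu b-\Delta_t^2\,b^\top\Sigma_\mu G_t\Sigma_\mu b-Y_t,\qquad Y_t=\frac{w\,(b^\top X)^2}{d\,(1+wQ)} .
\end{equation}
The second term on the right is $O(\delta g_t/n)$.

Call the sample \emph{good} if $|Q-\psi_t|\le C\delta$ and $(b^\top X)^2\le d^\eps\|b\|^2$. By (H2), for $C$ large enough, the complement has negligible $\Pt$-probability. We always have $Y_t\le\min(wd^3\|b\|^2,a^\top Ha)\le Cd^4h$. Hence the sum of $Y_t$ over the steps that are not good has negligible expectation.

Let $Y_t'=Y_t\one\{\text{good}\}$, and let $\E_t$ denote expectation given the first $t$ samples. On the good event, $w/(1+wQ)=(1+O(\delta))\,\phi(\psi_tw)/\psi_t$. Therefore, by \eqref{eq:Sigma},
\[
\E_tY_t'=\Delta_t\,b^\top\Sigma_{\psi_t}b+O(\delta g_t/n)=\Delta_t\,b^\top\Sigma_\mu b+O\big((\delta+\kappa E_t)g_t/n\big).
\]
This cancels the first term of \eqref{eq:incr}. Moreover, $0\le Y_t'\le Cd^{\eps-1}g_t$ and $\E_t(Y_t')^2\le Cd^{\eps-1}g_t^2/n$. Consider the martingale with increments $Y_t'-\E_tY_t'$, stopped at $t_\mu$. By \eqref{eq:sums}, its increments and its predictable quadratic variation are both at most $V_1=Cd^{-\eps}\delta^2$. By Freedman's inequality \cite{Freedman}, it leaves $[-\delta,\delta]$ with probability at most $2\exp(-\delta^2/(2V_1+2V_1\delta))$, which is negligible.

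Take a union bound over $\mathcal A$. Outside an event of negligible probability,
\[
E_t\le2\delta+C\sum_{t'<t}(\delta+\kappa E_{t'})\frac{g_{t'}}{n}\qquad\text{for all }t\le t_\mu,
\]
with $C$ absolute. Gronwall's lemma and \eqref{eq:sums} give $E_{t_\mu}\le C\delta(\log g)\,e^{C\kappa\log g}$. We conclude with \eqref{eq:kappa}.
\end{proof}

\subsection{End of the proof}

For small $\eps$ we have $\delta'\to0$. W.h.p., the conclusions of Lemma~\ref{lem:apriori} hold, and $E_{t_\mu}\le\delta'$ for every $\mu$ in a grid of $[0.95,1.05]$ of mesh $1/d$. We work on this event.

The process does not stop because of $E_t$. Nor does it stop because of $g_t$. Indeed, if $t_\mu\ge n_2$, then $B_{t_\mu}\succeq A_{n_2}\succeq I/g$. If $t_\mu<n_2$ and $g_{t_\mu}>2g$, then $0.95\,\eta_{t_\mu}<1/(2g)$, so $B_{t_\mu}\preceq A_{n_2}+I/g$. This gives $\psi_{t_\mu}\ge1.1$, contradicting $\psi_{t_\mu}\le1.05+2\delta'$.

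Thus $0<\eta_{t_\mu}\le2/n$ and $g_{t_\mu}\le2g$. Consequently $G_{t_\mu}\preceq A_{t_\mu}^{-1}\preceq(1+C\delta)G_{t_\mu}$, and
\begin{equation}\label{eq:end}
\max_{a\in\mathcal A}|a^\top(A_{t_\mu}^{-1}-G_0)a|\le2\delta',\qquad|\psi(A_{t_\mu})-\mu|\le4\delta' .
\end{equation}
It remains to pass from the times $t_\mu$ to the time $n$. Choose grid points $\mu_\pm$ within $1/d$ of $\hat\psi\pm6\delta'$. By \eqref{eq:end}, $\psi(A_{t_{\mu_+}})>\psi(A_n)>\psi(A_{t_{\mu_-}})$. Since $A_t$ increases with $t$, this forces $t_{\mu_+}<n<t_{\mu_-}$. Hence
\[
A_{t_{\mu_-}}^{-1}\preceq A_n^{-1}\preceq A_{t_{\mu_+}}^{-1}.
\]
For $\mu=\mu_\pm$, \eqref{eq:Sigma}, Lemma~\ref{lem:apriori} and \eqref{eq:kappa} show that $G_0=\mu\Sigma_\mu^{-1}/\psi(\Sigma_\mu)$ satisfies
\[
\|G_0-\mu I\|\le C(\kappa|\mu-1|+1/d)\le C\delta'.
\]
With \eqref{eq:end}, we obtain $|a^\top A_n^{-1}a-\hat\psi|\le C\delta'$ for all $a\in\mathcal A$.\qed

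\section{Proof of Theorem~\ref{th:explicit}}\label{app:explicit}

The bound on $\gamma$ is Lemma~\ref{lem:sat}(b). Let $b=\Et[fX]$ and $e=f-b^\top X$. By (H1), $\|b\|\le1$, $\Et[eX]=0$ and $\Et e^2\le1$. By (H2), every moment of $e$ under $\Pt$ is bounded. By \eqref{eq:normal},
\[
\bh_j-\bt_j=a_j^\top A^{-1}\Big(\frac1d\sum_{i=1}^nw_i\,e(x^i)X_i\Big).
\]
We treat the residual as one more coordinate, adding noise so that its variance is not small. Let $\chi$ be an independent random sign, and $\varsigma^2=1+\Et e^2\in[1,2]$. Each of the two vectors $X^\pm=(X,(e\pm\chi)/\varsigma)\in\mathbb R^{d+2}$ satisfies (H1)--(H3). Write the corresponding Gram matrices as
\[
A^\pm=\begin{pmatrix}A&\Gamma^\pm\\(\Gamma^\pm)^\top&*\end{pmatrix},\qquad\text{so that}\qquad\bh_j-\bt_j=\frac\varsigma2\,a_j^\top A^{-1}(\Gamma^++\Gamma^-).
\]
Let $o$ be the last basis vector of $\mathbb R^{d+2}$. Block inversion gives
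\[
a_j^\top A^{-1}\Gamma^\pm=-\frac{(a_j,0)^\top(A^\pm)^{-1}o}{o^\top(A^\pm)^{-1}o}.
\]
Apply Proposition~\ref{prop:iso} to $A^+$ and to $A^-$, with exponent $\eps/2$. W.h.p., the denominator is $1+o(1)$, and the numerator is at most $Cd^{\eps/2}\sqrt{\gamma/d}$ in absolute value for every $j$. The theorem follows.\qed

\end{document}
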